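# How Fast Does a Lottery Nudge Wear Off?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the nudge system of Li et al., in which agents earn coupons for costly actions, compete for $K$ prizes in random clusters of size $M$, and evaluate their accumulated surplus by an S-shaped power utility with exponent $\gamma<1$. We ask what remains of the nudge when agents stay much longer than they plan ahead. We fix the discount factor and let the mean tenure $T$ grow. Newcomers start at zero surplus, surplus is measured against a fair share of the prizes, and probability weighting is rank-dependent.

If doing nothing earns some coupons, participation in every mean field equilibrium is $O(T^{-1/2})$, and for generic, sufficiently large prizes we find the exact constant. Keeping a fixed fraction of the agents active then takes a prize of order $(\log T)^{(1-\gamma)/\gamma}$. With two actions we find this constant too, and show that the fixed-reward benchmark needs at least order $T^{(1-\gamma)/\gamma}$. If doing nothing earns no coupons, then for generic large prizes the decay has a smaller exponent, determined by a shortest path problem. Finally, if patience grows with tenure and probabilities are not weighted, the nudge does not wear off.

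## 1. Introduction

Lotteries are an inexpensive way to encourage users of a shared resource to shift their demand. Li et al. [1] model such a scheme as a mean field game, with a utility company rewarding homes that adjust their air conditioning. Each agent remembers her wins and losses through a surplus. She has diminishing sensitivity to both gains and losses, so she stops responding once her surplus is far from zero in either direction.

In [1], a single parameter is both the discount factor and the probability of remaining in the system. It is calibrated to a twelve-week summer, and almost everyone participates in equilibrium. However, a household may plan a few weeks ahead and remain a customer for years. Over that time its surplus can wander out of the range in which incentives matter. *How much participation survives a long tenure, and what does it cost to retain it?*

The answer depends on the coupling created by the lottery. The number of prizes is fixed, so the mean surplus is always zero. Inactive agents drift downward at a speed proportional to participation. This drift returns satiated winners to activity and carries discouraged losers further away. Equilibrium participation is the level at which the two groups balance.

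### 1.1 Main Results

Let $\pi$ be the fraction of agents who take a costly action. Each result holds for every mean field equilibrium (MFE) of the model in Section 2, so no uniqueness assumption is needed.

(1) We show that if the baseline action earns coupons, as in the simulations of [1], then $\pi=O(T^{-1/2})$ for a fixed prize. If the best response to an inactive population is unique and sometimes active, we identify the limits of $\sqrt T\,\pi$ and of the rescaled surplus distribution (Theorem 1).

(2) We obtain, again with baseline coupons, an asymptotic relation among prize, tenure and participation for large prizes, uniformly in $T$ (Theorem 2). It shows that a polylogarithmic prize is necessary and sufficient to sustain participation. With two actions, the fixed-reward benchmark of [1] needs a polynomial reward (Corollary 1).

(3) We show that withholding baseline coupons changes the exponent. Under the condition in (1), and provided that an agent cannot skip over the active states, $\pi$ has order $T^{-1/(2+q)}$ for an explicit $q>0$ (Theorem 3). The proviso always holds with one prize per cluster.

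(4) We determine the order of participation, down to $T^{-1/2}$, when discounting and turnover are tied as in [1] and probabilities are not weighted (Theorem 4).

### 1.2 Related Work

The closest work is [1], which establishes existence of an MFE and compares lotteries with fixed rewards by simulation. It anticipates that both frequent winners and frequent losers lose interest, but does not quantify the effect. Its framework follows [2]. The persistence of nudges has been measured in field experiments [3, 4]. Participation and prize design with behavioral agents are studied in [5, 6, 7], in models without an accumulated surplus. We know of no earlier result on the decay of equilibrium participation in a repeated lottery or on the prize needed to prevent it. The interplay of satiation and a conserved quantity is familiar from scrip systems [8].

Our surplus process is a locally perturbed random walk with resetting. For a fixed perturbation of a zero-mean walk, the scaling limit is skew Brownian motion [9, 10]. Resetting produces exponential stationary tails [11], and has been studied together with a membrane [12]. Here the perturbation and the drift outside it are both determined in equilibrium, and in Theorems 2 and 3 the perturbation also widens or degenerates. We use the standard tools of stationary test functions, scale functions and Lundberg's adjustment coefficient [13].

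### 1.3 Organization

Section 2 presents the model and Section 3 a worked example. Section 4 treats the lottery, and Section 5 the value function and stationary distribution. The theorems are in Section 6, and Section 7 concludes. All proofs are in the Appendix.

## 2. Mean Field Model

**Actions and costs:** The actions are $0,1,\dots,A$, with $A\ge1$, costs $0=\theta_0<\theta_1<\dots<\theta_A$ and coupons $0\le r_0<r_1<\dots<r_A$. Action $0$ is the baseline. For an action distribution $\rho$, *participation* is $\pi=1-\rho_0$. We write $\rho^0$ for the distribution with $\pi=0$.

**Lottery:** Each cluster has $M$ agents and $1\le K<M$ prizes. Winners are drawn without replacement, in proportion to their coupons. Any prizes left after all coupon holders have won are assigned uniformly among the remaining agents. Let $p_{\rho,a}$ be the probability that action $a$ wins against $M-1$ opponents drawn independently from $\rho$.

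**States:** Put $\alpha=K/M$. Let $w,l$ be the coprime positive integers with $l/(w+l)=\alpha$, and put $s=w+l$. A prize is worth $bs$, where $b>0$ is the *prize scale*, so the fair share per round is $bl$. The surplus is $bx$ with $x\in\mathbb Z$. A win moves $x$ to $x+w$, and a loss moves it to $x-l$.

**Value function for prospect:** As in [14], $u(x)=x^\gamma$ for $x\ge0$ and $u(x)=-\lambda(-x)^\gamma$ for $x<0$, where $0<\gamma<1$ and $\lambda\ge1$. The weighting function $\phi$ is any increasing homeomorphism of $[0,1]$.

**Best response policy:** With discount factor $\beta\in(0,1)$, the optimal value satisfies
$$V(x)=b^\gamma u(x)+\max_a\Big\{-\theta_a+\beta\big[\phi(p_{\rho,a})V(x+w)+(1-\phi(p_{\rho,a}))V(x-l)\big]\Big\}.\tag{1}$$
A randomized policy $\sigma$ is a best response if each $\sigma(x)$ is supported on maximizers. Its true winning probability is $p(x)=\sum_a\sigma_a(x)p_{\rho,a}$.

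**Regeneration:** After each round an agent is replaced, with probability $1/(T+1)$, by a newcomer at $x=0$. Here $T\ge1$. The stationary age $\tau$ is geometric with mean $T$. We write $\zeta$ for the stationary distribution of the state, and $X\sim\zeta$.

**Mean field equilibrium:** A triple $(\rho,\sigma,\zeta)$ is an MFE if $\sigma$ is a best response to $\rho$, $\zeta$ is the resulting stationary distribution, and $\rho_a=\sum_x\zeta(x)\sigma_a(x)$.

### 2.1 Discussion

The fair-share reference and the zero initial surplus are the choices made in the simulations of [1]. We depart from that paper in two ways. First, it sets $T=\beta/(1-\beta)$, whereas we let the two parameters differ. Second, its Bellman equation puts weight $\phi(1-p)$ on a loss, whereas we use the rank-dependent weight $1-\phi(p)$. The two agree without weighting. We make no claim about weights that do not sum to one.

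We write $f\asymp g$ if $cg\le f\le Cg$. The positive constants $c,C$ depend only on $M,K$, the costs, the coupons and the preference parameters, unless stated otherwise. It is convenient to measure the prize by
$$n=b^{\gamma/(1-\gamma)}.$$

## 3. A Worked Example

Take $M=2$, $K=1$ and two actions, so that $w=l=1$. Suppose that the best response to $\rho^0$ is unique and is active on a nonempty set $S$. If $r_0>0$, Theorem 1 and detailed balance give
$$\sqrt T\,\pi\;\longrightarrow\;\frac{r_1+r_0}{r_1-r_0}\cdot\frac{R^{1/4}-R^{-1/4}}{\sqrt2},\qquad R=(r_1/r_0)^{|S|}.$$
Enlarging $S$ improves the constant exponentially but leaves the exponent at $1/2$.

Now let $r_0=0$, and suppose that $S$ has four states, at least one of them nonpositive. Theorem 3 gives $\pi\asymp T^{-1/4}$. The decay is slower because an active agent rarely loses when few others hold coupons.

## 4. Lottery Scheme

An inactive agent has mean step $-m$, where $m=s(\alpha-p_{\rho,0})$.

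**Lemma 1.** *Each $p_{\rho,a}$ is continuous in $\rho$, and $\sum_a\rho_ap_{\rho,a}=\alpha$. For $a\ge1$ we have $p_{\rho,a}-p_{\rho,0}\ge c$, and hence $m\asymp\pi$. If $r_0>0$, then $c\le p_{\rho,0}<\dots<p_{\rho,A}\le1-c$. If $r_0=0$, then $1-p_{\rho,a}\asymp\pi^K$ for $a\ge1$.*

## 5. Optimal Value Function

Define the *stake* $D(x)=\beta[V(x+w)-V(x-l)]$. By (1), a best response maximizes $\phi(p_{\rho,a})D(x)-\theta_a$.

**Lemma 2.** *For each $x$, $V(x)$ is continuous in $(\rho,b)$. Uniformly in $\rho$ and $b$,*
$$D(x)\asymp\Big(\frac n{1+|x|}\Big)^{1-\gamma},\qquad\lim_{|x|\to\infty}\frac{D(x)}{b^\gamma u'(x)}=\frac{\beta s}{1-\beta}.$$

We can therefore fix a large constant $C_0$ such that, with $N=\lceil C_0(1+n)\rceil>2s$, every best response plays $0$ on $|x|\ge N-2s$. We do not need the threshold structure conjectured in [1].

Call $b$ *regular* if the best response $\sigma^*$ to $\rho^0$ is unique and is not identically $0$. For regular $b$, continuity shows that $\sigma^*$ is also the unique best response to every $\rho$ near $\rho^0$.

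**Lemma 3.** *All sufficiently large $b$, with countably many exceptions, are regular.*

### 5.1 Stationary distributions

Let $\mathcal Lf(x)=p(x)f(x+w)+(1-p(x))f(x-l)-f(x)$, and let
$$\psi(z)=p_{\rho,0}e^{zw}+(1-p_{\rho,0})e^{-zl}.$$

**Lemma 4.** *An MFE exists, and every MFE has the following properties.*

*(a) For $f$ of at most linear growth,*
$$T\,\mathbb E\,\mathcal Lf(X)=\mathbb Ef(X)-f(0).\tag{2}$$
*In particular, $\mathbb EX=0$.*

*(b) Suppose $p_{\rho,0}\ge c$. The real roots $k>0$ and $-k'<0$ of $\psi=1+1/T$ satisfy $k\asymp\pi+T^{-1/2}$ and $k'\asymp1/(Tk)$. For $j\ge0$,*
$$\zeta(N+j)\asymp\zeta(N)e^{-kj},\qquad\zeta(-N-j)\asymp\zeta(-N)e^{-k'j}.$$

*(c) If $r_0>0$, then $\zeta(x+1)\asymp\zeta(x)$ for all $x$.*

We shall often use the quantity
$$Z:=Tk^2\asymp k/k'\asymp1+T\pi^2.\tag{3}$$

## 6. Mean Field Equilibrium

### 6.1 The square-root law

For regular $b$, let $p^*(x)=\sum_a\sigma^*_a(x)p_{\rho^0,a}$. This equals $\alpha$ outside a finite set.

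**Theorem 1.** *Let $r_0>0$.*

*(a) For each $b_0$ there is a constant $C(b_0)$ such that every MFE with $b\le b_0$ has $\pi\le C(b_0)T^{-1/2}$.*

*(b) Fix a regular $b$. The walk with winning probabilities $p^*$ and no regeneration has an invariant measure $h$, unique up to scale. It has finite positive limits at $\pm\infty$, and $R=h(+\infty)/h(-\infty)>1$. Put*
$$\eta_\pm=\sqrt{2/(wl)}\;R^{\pm1/4},$$
*and normalize $h$ so that $h(\pm\infty)=\eta_\pm^2/(\eta_++\eta_-)$. Along any sequence of MFE with $T\to\infty$,*
$$\sqrt T\,\rho_a\to\sum_xh(x)\sigma_a^*(x)\qquad(a\ge1).$$
*Moreover, $X/\sqrt T$ converges in distribution to the law with density $h(\pm\infty)e^{-\eta_\pm|y|}$ on $\pm y>0$.*

In the limit, a fraction $\sqrt R/(1+\sqrt R)>1/2$ of the agents has positive surplus. Thus most agents are inactive because they have won too much.

### 6.2 The prize needed to sustain participation

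For $p\in(0,1)$, let $\kappa(p)$ be the unique real solution of
$$p\sum_{j=0}^{w-1}e^{-\kappa j}=(1-p)\sum_{j=1}^{l}e^{\kappa j}.\tag{4}$$
This function is continuous and increasing, with $\kappa(\alpha)=0$. For $p\ne\alpha$ it is the nonzero root of $pe^{-\kappa w}+(1-p)e^{\kappa l}=1$.

Let $r_0>0$. For real $y\ne0$, let $a_\rho(y)$ maximize $\phi(p_{\rho,a})\frac{\beta s}{1-\beta}u'(y)-\theta_a$. The maximizer is unique except at finitely many $y$. Define
$$\Lambda(\rho)=\int_{\mathbb R}\kappa\big(p_{\rho,a_\rho(y)}\big)^+\,dy.$$
By dominated convergence $\Lambda$ is continuous, and it is positive unless $\rho_A=1$. With two actions,
$$\Lambda(\rho)=\big(1+\lambda^{1/(1-\gamma)}\big)\,\kappa(p_{\rho,1})\left[\frac{\beta s\gamma\,\big(\phi(p_{\rho,1})-\phi(p_{\rho,0})\big)}{(1-\beta)\theta_1}\right]^{1/(1-\gamma)}.$$

**Theorem 2.** *Let $r_0>0$. As $b\to\infty$, uniformly over $T\ge1$ and over all MFE,*
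$$\log(1+T\pi^2)=\tfrac12\,n\,\Lambda(\rho)+o(n).$$

The quantity $n\Lambda$ is the height of the barrier between satiated winners and discouraged losers. One might expect participation to last for the escape time $e^{n\Lambda}$. It lasts only for the square root of that time. The reason is that an agent who escapes goes on to lose an amount of order $T$, and the zero mean allows only about a fraction $1/T$ of such agents.

In the benchmark of [1] with two actions, action $1$ adds a fixed reward $v$ to the surplus, and nothing is ever subtracted.

**Corollary 1.** *Let $r_0>0$ and $\bar\pi\in(0,1)$. Constants may depend on $\bar\pi$.*

*(a) For large $T$, every MFE has $\pi<\bar\pi$ if $b\le c(\log T)^{(1-\gamma)/\gamma}$, and $\pi>\bar\pi$ if $b\ge C(\log T)^{(1-\gamma)/\gamma}$.*

*(b) Let $A=1$. For each $T$, some prize scale $b_T$ admits an MFE with $\pi=\bar\pi$. Every such choice satisfies*
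$$b_T\sim\left(\frac{2\log T}{\Lambda(1-\bar\pi,\bar\pi)}\right)^{(1-\gamma)/\gamma}\qquad(T\to\infty).$$

*(c) Let $A=1$. For large $T$, the benchmark attains participation $\bar\pi$ only if $v\ge cT^{(1-\gamma)/\gamma}$.*

This separation does not require probability weighting. It does rely on the accounting of [1], in which lottery winnings are netted against a fair share and fixed rewards are not.

### 6.3 Withholding the baseline coupons

For regular $b$, let $S$ be the finite set on which $\sigma^*$ is active. Consider paths with steps $+w$ and $-l$. The *cost* of a path is the number of $-l$ steps taken from states in $S$. Let $d$ be the least cost of a path from above $S$ to below $S$. Let $d_0$ be the least cost of a path from $0$ to below $S$.

**Theorem 3.** *Let $r_0=0$, and fix a regular $b$ for which $d\ge1$. As $T\to\infty$, every MFE satisfies*
$$\pi\asymp T^{-1/(2+q)},\qquad q=\min\{Kd/2,\;Kd_0+1\},$$
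*with constants that depend on $b$.*

For $K=1$ we have $d=|S|\ge1$ and $d_0=|S\cap(-\infty,0]|$. For any $K$ and large $b$, Lemma 2 gives $\mathbb Z\cap[-cn,cn]\subset S\subset[-N,N]$, so $d\asymp d_0\asymp n$. The decay exponent is then of order $b^{-\gamma/(1-\gamma)}$. A larger prize now improves the exponent itself.

### 6.4 Patient agents

**Theorem 4.** *Let $T=\beta/(1-\beta)\ge1$, $\phi(p)=p$ and $r_0\ge0$. Every MFE satisfies*
$$\pi+T^{-1/2}\asymp\min\big\{1,(bT)^{\gamma/(1-\gamma)}\big\}+T^{-1/2},$$
*with constants independent of $b$ and $\beta$.*

Agents who plan for their whole tenure can thus be kept active, in positive proportion, by a prize of order $1/T$.

## 7. Conclusion

We determined how a lottery nudge decays when tenure outlasts the planning horizon. With baseline coupons and a fixed regular prize, participation follows a square-root law, and a polylogarithmic increase in the prize offsets the decay. Without baseline coupons, the exponent depends on the number of losses needed to cross the active states. These are asymptotic statements about stationary equilibria. We have not treated finite populations or the transient behavior of a closed cohort.

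## APPENDIX

## A. The lottery and the value function

**Proof of Lemma 1.** The probability $p_{\rho,a}$ averages over finitely many opponent profiles with multinomial weights, so it is a polynomial in $\rho$. The mean is $\alpha$ because $M$ exchangeable agents share $K$ prizes.

Realize the lottery by independent exponential clocks whose rates are the coupon counts, with the first $K$ to ring winning. If $r_0>0$, then against each profile the winning probability lies in $(0,1)$ and increases strictly with the action. If $r_0=0$, each $a\ge1$ does strictly better than $0$ against each profile. It loses with positive probability exactly when at least $K$ opponents hold coupons, an event of probability $\asymp\pi^K$. Finally, $m=s\sum_a\rho_a(p_{\rho,a}-p_{\rho,0})\asymp\pi$. ∎

**Proof of Lemma 2.** Equation (1) describes a discounted control problem with bounded steps and rewards of sublinear growth. Its finite-horizon values are continuous in $(\rho,b)$ and converge locally uniformly, which proves continuity.

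Let $\Delta u(y)=u(y+w)-u(y-l)$. View a plan as a map from histories of wins and losses to actions. Under a common plan, agents starting at $x+w$ and $x-l$ incur the same costs and stay exactly $s$ apart. Applying the optimal plan of each agent to the other gives
$$\sum_{t\ge0}\beta^{t+1}\min_{|y-x|\le st}\Delta u(y)\;\le\; b^{-\gamma}D(x)\;\le\;\sum_{t\ge0}\beta^{t+1}\max_{|y-x|\le st}\Delta u(y).$$
We have $\Delta u(y)\asymp(1+|y|)^{\gamma-1}$, and $\Delta u(y)\sim su'(y)$ as $|y|\to\infty$. For $|y-x|\le st$, the ratio $\Delta u(y)/\Delta u(x)$ is at most $C(1+st)$, and for fixed $t$ it tends to $1$ as $|x|\to\infty$. Both claims follow, by dominated convergence and $b^\gamma=n^{1-\gamma}$. ∎

**Proof of Lemma 3.** Take $\rho=\rho^0$ and $g(z)=\max_a\{\phi(p_{\rho,a})z-\theta_a\}$. This function is piecewise linear with slopes in $[0,1]$. Since the costs are distinct, ties occur at only finitely many $z$. By (1),
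$$D(x)=\beta\big[b^\gamma\Delta u(x)+D(x-l)+g(D(x+w))-g(D(x-l))\big].$$
For $b_2>b_1$, the difference $F$ of the two stakes is bounded and satisfies
$$F(x)=\beta(b_2^\gamma-b_1^\gamma)\Delta u(x)+\beta\big[\xi(x+w)F(x+w)+(1-\xi(x-l))F(x-l)\big]$$
for some $\xi:\mathbb Z\to[0,1]$. The operator in brackets is the transpose of a stochastic matrix with steps of size at most $s$. Its $t$-th power therefore has row sums at most $2st+1$, and iteration gives $F>0$. Hence each state has a tie for only finitely many $b$. For large $b$, the best response at $0$ is active by Lemma 2. ∎

## B. Stationary distributions

**Proof of Lemma 4.** Fix $(\rho,b)$. The measures $\zeta(x)\sigma_a(x)$ generated by best responses are exactly the probability measures on optimal state-action pairs that satisfy the linear stationarity equations. They form a nonempty convex set. They are uniformly tight because $|X|\le s\tau$, and the correspondence has a closed graph in $(\rho,b)$ by Lemmas 1 and 2. Kakutani's theorem, applied to their action marginals, gives an MFE.

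(a) Let $P$ be the transition matrix without regeneration. Stationarity reads
$$(1+1/T)\zeta=\delta_0/T+\zeta P,\tag{5}$$
which gives (2). For $f(x)=x$ we get $\mathbb EX=Ts(\mathbb Ep(X)-\alpha)$. This vanishes because $\mathbb Ep(X)=\sum_a\rho_ap_{\rho,a}=\alpha$.

(c) By (5), $\zeta(x')\ge\frac12\zeta(x)P(x,x')$. Since $w$ and $l$ are coprime, neighboring integers are joined in both directions by paths of bounded length. Each step has probability at least $c$.

(b) The roots are bounded, and $\psi(z)=1-mz+\Theta(z^2)$ on bounded sets. Thus $k^2\asymp mk+1/T$ and $k'^2+mk'\asymp1/T$, which give the stated orders.

The argument for (c) shows that $\zeta\asymp\zeta(N)$ on $(N-w,N]$. Here we take the wins first, so that the paths stay in the inactive region. For $x>N$, both $\zeta(x)$ and $e^{-kx}$ solve
$$(1+1/T)f(x)=p_{\rho,0}f(x-w)+(1-p_{\rho,0})f(x+l).$$
A bounded solution that is nonpositive on $(N-w,N]$ is nonpositive for all $x>N$, since the supremum of its positive part contracts by the factor $T/(T+1)$. Comparison gives the right tail. The left tail is symmetric, with the losses taken first. ∎

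## C. The square-root law

**Proof of Theorem 1.** Constants may depend on $b_0$ or $b$.

(a) By Lemma 4(b,c), $\mathbb EX^+\asymp\zeta(0)/k^2$ and $\mathbb EX^-\asymp\zeta(0)/k'^2$. These expectations are equal, so $k\asymp k'$. Then $Z\asymp1$ by (3), which proves (a). Since $\zeta$ has mass one, we also obtain
$$\zeta(0)\asymp T^{-1/2},\qquad\zeta(x)\le CT^{-1/2}e^{-c|x|/\sqrt T}.\tag{6}$$

(b) By (a), $\rho\to\rho^0$, so eventually $\sigma=\sigma^*$. Pass to a subsequence along which $\sqrt T\,m\to\mu$ and $\sqrt T\,\zeta\to h$ pointwise. By (5), (6) and Lemma 4(c), $h$ is a bounded positive invariant measure of the $p^*$-walk.

That walk is irreducible. It is recurrent because $|x|$ is harmonic outside a finite set. Its invariant measure is therefore unique up to scale. Far from the origin, $h(x)=\alpha h(x-w)+(1-\alpha)h(x+l)$. By coprimality, $1$ is the only characteristic root on the unit circle, so the bounded solution $h$ has limits at $\pm\infty$.

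Put $\nu(x)=\zeta(x)(p(x)-p_{\rho,0})$. This is supported in $[-N,N]$ and has mass $m/s$. Hence
$$\mu=s\sum_xh(x)(p^*(x)-\alpha)>0.$$
Applying (2) to $f(x)=e^{izx}$ gives
$$\hat\zeta(z)\big[1-T(\psi(iz)-1)\big]=1+T\hat\nu(z)\big(e^{izw}-e^{-izl}\big).$$
Take $z=\omega/\sqrt T$. The step variance at $p=\alpha$ is $wl$, so
$$\hat\zeta(\omega/\sqrt T)\to\frac{1+i\mu\omega}{1+i\mu\omega+wl\,\omega^2/2}.$$
Define $\eta_\pm>0$ by $\eta_+\eta_-=2/(wl)$ and $\eta_+-\eta_-=2\mu/(wl)$. The limit is the characteristic function of a variable $Y$ with density
$$\frac{\eta_\pm^2}{\eta_++\eta_-}\,e^{-\eta_\pm|y|}\quad\text{on }\pm y>0.$$

It remains to match this density with $h$. The function
$$\chi(x)=\alpha(x+w)^++(1-\alpha)(x-l)^+-x^+$$
is finitely supported and sums to $wl/2$. For a fixed integer $y\ge N$, apply (2) to $f(x)=(x-y)^+$ and use (6):
$$\frac{\mathbb E(X-y)^+}{T}=\sum_x\zeta(x)\chi(x-y)-m\,\mathbb P(X>y)+O(1/T).$$
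Multiply by $\sqrt T$ and let $T\to\infty$, using (6) for uniform integrability. Then let $y\to\infty$. We obtain
$$\frac{wl}2h(+\infty)=\mathbb EY^++\mu\,\mathbb P(Y>0)=\frac{1+\mu\eta_+}{\eta_++\eta_-}=\frac{wl}2\cdot\frac{\eta_+^2}{\eta_++\eta_-}.$$
In the same way, $f(x)=(-y-x)^+$ gives
$$\frac{wl}2h(-\infty)=\mathbb EY^--\mu\,\mathbb P(Y<0)=\frac{wl}2\cdot\frac{\eta_-^2}{\eta_++\eta_-}.$$
Thus $R=(\eta_+/\eta_-)^2>1$. Since $R$ depends only on $p^*$, it determines $\eta_\pm$ and the normalization of $h$ independently of the subsequence. Finally, for $a\ge1$ the sum $\rho_a=\sum_x\zeta(x)\sigma^*_a(x)$ runs over a fixed finite set, which gives its limit. ∎

## D. Large prizes

It suffices to prove Theorem 2 along sequences of MFE with $n\to\infty$, arbitrary $T$, and $\rho\to\rho^*$. In this appendix, $f\lesssim g$ means $f\le e^{o(n)}g$, uniformly in any states involved, and $f\approx g$ means that both inequalities hold. In particular $N\approx1$. We take $C_0$ large enough that $a_\rho(y)=0$ for $|y|\ge C_0/2$.

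Let $\kappa^*(y)=\kappa(p_{\rho^*,a_{\rho^*}(y)})$. This step function is nondecreasing for $y<0$ and nonincreasing for $y>0$. Near zero it equals $\kappa(p_{\rho^*,A})\ge0$. Put
$$R_\pm=\exp\Big(n\int_{\pm y>0}\kappa^*(y)^+\,dy\Big).$$
Then $R_+R_-=e^{n\Lambda(\rho^*)}$, and $R_-\ge R_+$ because $\lambda\ge1$. By (3), we must show that $Z\approx\sqrt{R_+R_-}$.

Define $U(0)=0$ and $U(x)-U(x-1)=\kappa(p(x))$. Note that $b^\gamma u'(ny)=u'(y)$. By Lemma 2, the action at $x$ is therefore $a_{\rho^*}(x/n)$, except at $o(n)$ states. Hence
$$U(x)=n\int_0^{x/n}\kappa^*(y)\,dy+o(n)\qquad(|x|\le N).$$

**Lemma 5.** *For $0\le x<y\le N$,*
$$\zeta(x)e^{-U(x)}\approx\zeta(y)e^{-U(y)}+\frac1T\sum_{x\le z<y}\mathbb P(X>z)e^{-U(z)}.\tag{7}$$
*For $-N\le x<y\le0$,*
$$\zeta(y)e^{-U(y)}\approx\zeta(x)e^{-U(x)}+\frac1T\sum_{x\le z<y}\mathbb P(X\le z)e^{-U(z)}.\tag{8}$$

**Proof.** Let $W^+(0)=W^-(0)=0$. Let the increments $W^\pm(z)-W^\pm(z-1)$ be the maximum and the minimum, respectively, of $\kappa(p(x'))$ over $|x'-z|\le s$. The two differ at only $o(n)$ states, so $W^\pm=U+o(n)$. For either choice of $W$, put
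$$G(z)=p(z)\sum_{j=0}^{w-1}e^{-W(z+j)}-(1-p(z))\sum_{j=1}^{l}e^{-W(z-j)}.$$
By (4), $G\le0$ for $W^+$ and $G\ge0$ for $W^-$.

Take $f$ with $f(z+1)-f(z)=e^{-W(z)}\mathbf 1_{\{x\le z<y\}}$. Then
$$\mathbb E\,\mathcal Lf(X)=\sum_{z=x}^y\zeta(z)G(z)+B_x-B_y.$$
Here $B_x$ collects the win terms from states below $x$, together with the loss terms of $G$ that are cut off at $x$. Likewise, $B_y$ collects the loss terms from states above $y$, together with the win terms cut off at $y$. Each is a sum of nonnegative terms from states within distance $s$ of its endpoint, including a term from the endpoint itself. By Lemma 4(c),
$$B_x\asymp\zeta(x)e^{-W(x)},\qquad B_y\asymp\zeta(y)e^{-W(y)}.$$
By (2), the left side equals
$$\frac1T\sum_{x\le z<y}\big(\mathbb P(X>z)-\mathbf 1_{\{z<0\}}\big)e^{-W(z)}.$$
This sum is thus at most $B_x-B_y$ for $W^+$, and at least $B_x-B_y$ for $W^-$. Its terms have a single sign in each of the two cases of the lemma. Rearrange so that all terms are nonnegative, and then replace $W^\pm$ by $U$. ∎

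**Proof of Theorem 2.** Write $H=\mathbb EX^+=\mathbb EX^->0$.

*Upper bound.* If $\log T=o(n)$, then $Z\lesssim1$ and there is nothing to prove. Passing to a subsequence, we may assume $T\ge e^{cn}$. By (7), $\zeta(y)\lesssim R_+\zeta(0)$ on $[0,N]$. With Lemma 4(b), this gives
$$H\lesssim R_+\zeta(0)/k^2.\tag{9}$$
Let
$$\tilde U(x)=\sum_{-N<z\le x}\kappa(p(z))^+,\qquad Q=\max_{-N\le x\le0}\zeta(x)e^{-\tilde U(x)}.$$
For $-N\le z\le y\le0$ we have $U(y)-U(z)\le\tilde U(y)-\tilde U(z)$, and
$$\mathbb P(X\le z)e^{-\tilde U(z)}\le\mathbb P(X\le-N)+NQ.$$
Also $\mathbb P(X\le-N)/T\asymp k\,\zeta(-N)$. So (8) with $x=-N$ yields $Q\lesssim\zeta(-N)+Q/T$, and hence $Q\lesssim\zeta(-N)$. Since $e^{\tilde U(0)}\approx R_-$,
$$\zeta(0)\lesssim R_-\zeta(-N)\lesssim R_-k'^2H.$$
Together with (9), this gives $Z^2\lesssim R_+R_-$.

*Lower bound.* Since $Z\ge c$, we may assume $\Lambda(\rho^*)>0$. Then $p_{\rho^*,A}>\alpha$, and constants may now depend on $\rho^*$.

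If $\rho^*=\rho^0$, then $\kappa^*\ge0$ everywhere, and we put $x_\pm=\pm N$. Otherwise, let $x_-<0<x_+$ be the integers nearest to $n$ times the endpoints of the interval $\{\kappa^*>0\}$. In both cases, up to $o(n)$, $U$ is nondecreasing on $[x_-,x_+]$ and $U(x_\pm)=\pm\log R_\pm$. We claim that
$$\zeta(x_+)\lesssim k^2H,\qquad\mathbb E[X^-;X\le x_-]\lesssim\zeta(x_-)/k'^2.\tag{10}$$

For $\rho^*=\rho^0$, both bounds follow from Lemma 4(b). Otherwise $k\asymp1$ and $k'\asymp1/T$, and the first bound follows from $\zeta(x_+)\le H$. For the second, apply (2) to the indicator of $(-\infty,x_-]$ to get $\mathbb P(X\le x_-)\le CT\zeta(x_-)$. By Lemma 4(b), the expectation in (10) is at most $(N+CT)\,\mathbb P(X\le x_-)$. This proves the claim.

Now use (7) on $[0,x_+]$, with $\mathbb P(X>z)\le H$:
$$\zeta(0)\lesssim H\big(k^2/R_++1/T\big).\tag{11}$$
In particular, $\zeta(0)\lesssim H$.

By Lemma 2, action $A$ is played on $|x|\le c_1n$ for some $c_1>0$, and there $p(x)\ge\alpha+c$. Since $\mathbb Ep(X)=\alpha$, we must have $\mathbb P(|X|>c_1n)\ge c$. Hence $H\ge2\varepsilon n$ for some fixed $\varepsilon>0$.

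The states in $(-\varepsilon n,0)$ thus contribute at most $H/2$ to $\mathbb EX^-$. By (8), $\zeta(x)\lesssim\zeta(0)e^{U(x)}$ on $[x_-,0]$. On $(x_-,-\varepsilon n]$ we have $U\le-cn$, so these states contribute $o(H)$. The remainder is bounded by (10), which gives
$$H\lesssim\frac{\zeta(x_-)}{k'^2}\lesssim\frac{\zeta(0)}{R_-k'^2}.$$
Substituting (11) and using (3), we obtain $R_-\lesssim Z^2/R_++Z$. Therefore
$$Z\gtrsim\min\{\sqrt{R_+R_-},\,R_-\}=\sqrt{R_+R_-}.$$
Since $\Lambda(\rho)\to\Lambda(\rho^*)$, the theorem follows. ∎

**Proof of Corollary 1.** Suppose that $\pi\ge\bar\pi$ along a sequence with $T\to\infty$. Theorem 1(a) forces $b\to\infty$, and Theorem 2 then gives
$$2\log T=n\Lambda(\rho)+o(n).$$
As $\Lambda$ is bounded, $n\ge c\log T$. Conversely, $\Lambda$ is bounded away from zero on $\{\pi\le\bar\pi\}$. On that set, Theorem 2 gives $n\le C\log T$ for large $T$. This proves (a). The displayed relation also gives the asymptotics in (b).

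For existence in (b), fix $T$ and $\rho=(1-\bar\pi,\bar\pi)$. Let $I(b)$ be the set of participation rates generated by best responses to $\rho$. By the proof of Lemma 4, $I(b)$ is a nonempty interval and $I$ has a closed graph. By Lemma 2, $I(b)=\{0\}$ for small $b$, and $\min I(b)\to1$ as $b\to\infty$. By connectedness, $\bar\pi\in I(b)$ for some $b$, and this is an MFE.

For (c), consider an agent who has received $j\ge1$ rewards. By concavity and the common-plan argument of Lemma 2, one more reward is worth at most $\frac{\beta}{1-\beta}\gamma v^\gamma j^{\gamma-1}$. She therefore acts at most $1+Cv^{\gamma/(1-\gamma)}$ times in her life. Participation is the expected number of such actions divided by $T+1$. ∎

## E. No baseline coupons

**Proof of Theorem 3.** Constants may depend on $b$.

*Step 1: $\pi\to0$.* Suppose that $\pi\ge c$ along a sequence. Then every action loses with probability at least $c$, and $m\ge c$. From any state in $[-N,N]$, with probability bounded below, the agent loses until she is below $-N$ and never returns. Her expected time in $[-N,N]$ is thus bounded. This gives $\pi\le C/T$, a contradiction.

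For large $T$ we therefore have $\sigma=\sigma^*$, and Lemma 4(b) applies with $k'\le Ck\to0$. Every win has probability at least $c$, and so does every loss outside $S$. A loss in $S$ has probability $\asymp\pi^K$.

*Step 2: crossing $S$.* We show that
$$\zeta(-N)\asymp\zeta(N)\pi^{Kd}+\pi^{Kd_0}/T.\tag{12}$$
The states above $S$ communicate at zero cost, by taking wins first. The states below $S$ do so by taking losses first. Hence there are fixed paths to $-N$ from $N$ and from $0$ with costs $d$ and $d_0$. The lower bound follows from $\zeta(x')\ge\frac12\zeta(x)P(x,x')$ and $\zeta(0)\ge1/(T+1)$.

For the upper bound, note that $(T+1)\zeta(x)$ is the expected number of visits to $x$ in a lifetime. From any state of $[-N,N)$, a run of wins of bounded length reaches $[N,\infty)$. So, from any starting state, the expected time spent in $[-N,N)$ before entering $[N,\infty)$ is bounded. The probability of a loss in $S$ during this time is $O(\pi^K)$. By the strong Markov property, the probability of $j$ such losses is $O(\pi^{Kj})$.

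Classify the visits to $-N$ by the last preceding visit to $[N,\infty)$. Such a visit must lie in $[N,N+l)$, where $\zeta\asymp\zeta(N)$, and it must be followed by at least $d$ losses in $S$. If there is no preceding visit, at least $d_0$ losses in $S$ have occurred since birth. The two cases contribute $O(T\zeta(N)\pi^{Kd})$ and $O(\pi^{Kd_0})$ expected visits. This proves (12).

*Step 3: the zero mean.* Runs of wins also give $\zeta\le C\zeta(N)$ on $[-N,N]$. Hence
$$\mathbb EX^+\asymp\frac{\zeta(N)}{k^2},\qquad\mathbb EX^-=O(\zeta(N))+\Theta\Big(\frac{\zeta(-N)}{k'^2}\Big).$$
Since $k\to0$ and $\mathbb EX=0$, we get $\zeta(-N)\asymp\zeta(N)/Z^2$. Since $\zeta$ has mass one, $\zeta(N)\asymp k$. Dividing (12) by $\zeta(N)$ yields
$$Z^{-2}\asymp\pi^{Kd}+\frac{\pi^{Kd_0}}{Tk}.$$
The right side tends to zero because $d\ge1$. Thus $Z\to\infty$, so $k\asymp\pi$ and $Z\asymp T\pi^2$. As $1/(Tk)=k/Z$, the relation becomes
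$$1\asymp Z^2\pi^{Kd}+Z\pi^{Kd_0+1}.$$
Therefore $Z\asymp\pi^{-q}$, which is $T\pi^{2+q}\asymp1$. ∎

## F. Patient agents

**Proof of Theorem 4.** Now $\zeta$ is the normalized discounted occupation measure from $0$, so
$$(1-\beta)V(0)=b^\gamma\,\mathbb Eu(X)-\sum_a\rho_a\theta_a.$$
Put $L=\pi T+\sqrt T$. Let $X^0$ be the state at age $\tau$ of an agent who always plays $0$. It equals $-m\tau$ plus a martingale with bounded increments evaluated at $\tau$, so $\mathbb E|X^0|\le CL$. Since $p(x)\ge p_{\rho,0}$, we can couple so that $X\ge X^0$. Hence $\mathbb EX^+=\mathbb EX^-\le CL$, and Jensen's inequality gives
$$(1-\beta)V(0)\le C(bL)^\gamma-\theta_1\pi.$$

Consider the deviation that independently plays $A$ with probability $\varepsilon$ in each round and otherwise plays $0$. Its state at age $\tau$ is $\varepsilon s(p_{\rho,A}-p_{\rho,0})\tau+X'$, where $\mathbb E|X'|\le CL$. The function $u$ is $\gamma$-Hölder, and $\mathbb E\tau^\gamma\ge cT^\gamma$. Thus
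$$(1-\beta)V(0)\ge c(b\varepsilon T)^\gamma-C(bL)^\gamma-\varepsilon\theta_A.$$
Combining the two bounds, for every $\varepsilon\in[0,1]$,
$$\theta_1\pi+c(b\varepsilon T)^\gamma-\varepsilon\theta_A\le C(bT)^\gamma\big(\pi+T^{-1/2}\big)^\gamma.$$

Taking $\varepsilon=0$ shows that either $\pi\le T^{-1/2}$ or $\pi\le C(bT)^{\gamma/(1-\gamma)}$. Since $\pi\le1$, this is the upper bound.

For the lower bound, take $\varepsilon=c_1\min\{1,(bT)^{\gamma/(1-\gamma)}\}$, with $c_1$ small enough that $\varepsilon\theta_A\le\frac c2(b\varepsilon T)^\gamma$. Then $\pi+T^{-1/2}\ge c'\varepsilon$. ∎
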